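# A Short Proof of Correctness for the Estimators of Gaussian Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian logic estimates the mean and covariance of a relational feature from independent examples, each of which supplies a finite non-empty set of possibly dependent vectors. Kuželka, Szabóová, Holec and Železný showed that, if a vector drawn at random from such a set is normally distributed, then both estimators are consistent, the first is unbiased and the second is asymptotically unbiased. We derive all four claims, under the same assumptions, from one elementary second-moment computation. The proof needs no auxiliary estimators and no limit theorem. It also gives error bounds for every sample size.

**Keywords:** Statistical Relational Learning, Parameter Estimation, Clustered Data

## 1 Introduction

A relational pattern usually matches an example in many overlapping ways, so the numerical vectors it extracts are dependent and their number is random. The main theoretical result on Gaussian logic [4, Section 3] is that their mean and covariance can nevertheless be estimated correctly from independent examples. It is obtained there by averaging over all ways of selecting one vector per example and applying a lemma on growing families of estimators. Statisticians know such averaging as within-cluster resampling [3], and its closed form as weighting by inverse cluster size [7]. Nevalainen, Datta and Oja [5, Section 3.1] identify the expected cluster average with the expectation of a randomly chosen member, and state that the weighted variance estimator is asymptotically unbiased. Second-moment bounds for cluster averages are also standard; recent uses appear in [2] and, combined with Jensen's inequality as here, in [9, Section 3.1]. We claim neither that identity nor that bound as new. In this paper we show that together they give the whole result of [4] in a few lines. The point is to bound the expected norm of the covariance error, which settles consistency and bias at once.

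## 2 The Probabilistic Framework

In this section, we recall the definitions of [4] and express the estimators through one averaging operator.

An *example* $e=(H,\boldsymbol\theta)$ consists of a finite Herbrand interpretation $H$ and a real vector $\boldsymbol\theta$, which gives a value $\theta_l$ to each distinguished constant $\mathsf r_l$ of $H$. A *feature* $\varphi$ is a formula with distinguished variables $R_1,\dots,R_d$. An *r-substitution* sends distinguished variables to distinguished constants and other variables to other terms. Each r-substitution that grounds $\varphi$ and makes it true in $H$ yields a vector in $\mathbb R^d$, namely the values assigned to $R_1,\dots,R_d$. These vectors form a multi-set $\mathcal S(\varphi,e)$, the *sample set*.

For instance, let $\varphi$ extract the expression levels of a gene and of one of its targets. If a gene with level $x$ has two targets with levels $y$ and $z$, the sample set is $\{(x,y),(x,z)\}$, and its elements share a coordinate.

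Let $e_1,e_2,\dots$ be drawn independently from a common distribution, and write $\mathcal S_i=\mathcal S(\varphi,e_i)$. As the definitions in [4] require, each $\mathcal S_i$ is finite and non-empty. The feature is *Gaussian* if a vector drawn uniformly from the random set $\mathcal S_i$ is distributed as $X\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$. Nothing is assumed about the dependence within $\mathcal S_i$ or about the relation between its size and its elements. The matrix $\boldsymbol\Sigma$ may be singular.

For a scalar-, vector- or matrix-valued function $f$ of $\boldsymbol x\in\mathbb R^d$, put

$$A_if=\frac1{|\mathcal S_i|}\sum_{\boldsymbol x\in\mathcal S_i}f(\boldsymbol x),\qquad Af=\frac1m\sum_{i=1}^mA_if .$$

Given $e_i$, the expected value of $f$ at a uniform draw from $\mathcal S_i$ is $A_if$. The definition of a Gaussian feature therefore says that

$$\mathbf E\,A_if=\mathbf E f(X) \tag{1}$$

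whenever $f(X)$ is integrable.

The per-example quantities of [4] are $\boldsymbol\mu(\varphi,e_i)=A_i\boldsymbol x$ and $\boldsymbol\Sigma(\varphi,e_i)=A_i(\boldsymbol x\boldsymbol x^T)-(A_i\boldsymbol x)(A_i\boldsymbol x)^T$. Hence the two estimators are

$$\widehat{\boldsymbol\mu}=\frac1m\sum_{i=1}^m\boldsymbol\mu(\varphi,e_i)=A\boldsymbol x, \tag{2}$$

$$\widehat{\boldsymbol\Sigma}=\frac1m\sum_{i=1}^m\Big(\boldsymbol\Sigma(\varphi,e_i)+\boldsymbol\mu(\varphi,e_i)\boldsymbol\mu(\varphi,e_i)^T\Big)-\widehat{\boldsymbol\mu}\widehat{\boldsymbol\mu}^T=A(\boldsymbol x\boldsymbol x^T)-\widehat{\boldsymbol\mu}\widehat{\boldsymbol\mu}^T. \tag{3}$$

## 3 Parameter Estimation

In this section, we prove the result. For a vector or matrix, $\|\cdot\|$ denotes the square root of the sum of the squared entries, so that $\|\boldsymbol v\boldsymbol v^T\|=\|\boldsymbol v\|^2$. Let

$$g(\boldsymbol x)=\boldsymbol x-\boldsymbol\mu,\qquad h(\boldsymbol x)=(\boldsymbol x-\boldsymbol\mu)(\boldsymbol x-\boldsymbol\mu)^T-\boldsymbol\Sigma .$$

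Both $g(X)$ and $h(X)$ have mean zero. The constants $a=\mathbf E\|g(X)\|^2$ and $b=\mathbf E\|h(X)\|^2$ are finite because $X$ is normal.

**Theorem 1.** *For a Gaussian feature and $m\ge1$ independent examples,*

$$\mathbf E\,\widehat{\boldsymbol\mu}=\boldsymbol\mu,\qquad \mathbf E\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2\le\frac am,\qquad \mathbf E\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le\sqrt{\frac bm}+\frac am .$$

*In particular, $\widehat{\boldsymbol\mu}$ is unbiased and consistent, and $\widehat{\boldsymbol\Sigma}$ is asymptotically unbiased and consistent.*

*Proof.* Let $f(X)$ have mean zero and a finite second moment. The averages $A_if$ are independent, and they have mean zero by (1). So $\mathbf E\,Af=0$, and the cross terms of $\mathbf E\|Af\|^2$ vanish. By convexity of $\|\cdot\|^2$ and (1) again,

$$\mathbf E\|Af\|^2=\frac1{m^2}\sum_{i=1}^m\mathbf E\|A_if\|^2\le\frac1{m^2}\sum_{i=1}^m\mathbf E\,A_i\big(\|f\|^2\big)=\frac{\mathbf E\|f(X)\|^2}{m}. \tag{4}$$

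Since $A$ is linear and fixes constants, expanding the products and using (2) and (3) gives

$$\widehat{\boldsymbol\mu}-\boldsymbol\mu=Ag,\qquad \widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma=Ah-(Ag)(Ag)^T. \tag{5}$$

The choice $f=g$ proves the first two formulas of the theorem. Together with $f=h$, it proves the third:

$$\mathbf E\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le\sqrt{\mathbf E\|Ah\|^2}+\mathbf E\|Ag\|^2\le\sqrt{\frac bm}+\frac am .$$

By Markov's inequality both errors tend to zero in probability. Finally, $\|\mathbf E\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le\mathbf E\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\to0$. □

## 4 Comparison with Other Arguments

In this section, we describe which steps of the other arguments known to us have become unnecessary.

The proof in [4] orders each sample set at random and rewrites each estimator as an average of $\prod_i|\mathcal S_i|$ auxiliary estimators. It then asserts that these converge in mean. For the covariance this is not quite the classical fact, because the auxiliary estimators are centred at $\widehat{\boldsymbol\mu}$ instead of their own sample means. Last, it transfers convergence to the average by a lemma argued by contradiction, which needs an extra hypothesis (see Appendix). None of these steps occurs above. All dependence within a sample set is handled by the single inequality in (4).

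A shorter route, suggested by the viewpoint of [5], has three steps:

1. Apply the law of large numbers to $A_i\boldsymbol x$ and $A_i(\boldsymbol x\boldsymbol x^T)$.
2. Pass to $\widehat{\boldsymbol\Sigma}$ by the continuous mapping theorem.
3. Bound the variance of $\widehat{\boldsymbol\mu}$ to control the bias, since consistency alone does not give convergence of expectations.

The third step is already (4) for $f=g$. Using the same line for $f=h$ removes the first two steps. It uses fourth moments where the three-step route needs only second moments, but a Gaussian feature always has them.

There are also general consistency theorems for cluster-weighted estimating equations, such as [9, Theorem 3.1]. That theorem treats cluster sizes as fixed and requires compactness, uniform integrability, equicontinuity and identification conditions. It does not address the bias.

Our argument also gives the bias exactly. By (5), $\mathbf E\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma-\operatorname{Cov}(\widehat{\boldsymbol\mu})$. Applying (4) to $f=\boldsymbol u^Tg$ for every $\boldsymbol u\in\mathbb R^d$ yields

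$$\Big(1-\frac1m\Big)\boldsymbol\Sigma\;\preceq\;\mathbf E\widehat{\boldsymbol\Sigma}\;\preceq\;\boldsymbol\Sigma$$

in the positive semidefinite order. For independent $X_i\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$, the sample sets $\{X_i\}$ attain the lower bound. The sample sets $\{X_i,2\boldsymbol\mu-X_i\}$ attain the upper bound, since then $\widehat{\boldsymbol\mu}=\boldsymbol\mu$.

## 5 Conclusions

We have obtained the correctness of both Gaussian-logic estimators from one inequality applied to two functions. The proof uses only that the examples are pairwise independent and that the uniform draws from their sample sets have a common distribution with finite fourth moments. It therefore also covers non-Gaussian features with these properties.

## Appendix

This appendix concerns the two auxiliary results of [4]. The proof of Theorem 1 uses neither.

### The Averaging Lemma

Lemma 1 of [4] considers countably many estimators that converge in mean to the true value and have equal expectations at each sample size. It asserts that averages over finite subfamilies $\mathcal E_m$ are consistent.

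Some uniformity must be added. Let $Z_1,Z_2,\dots$ be independent standard normal variables. Let $\widehat E^i_m$ equal $Z_1$ for $m\le i$ and $(Z_1+\dots+Z_m)/m$ for $m>i$. Every $\widehat E^i$ is unbiased and converges in mean to $0$. Yet for $\mathcal E_m=\{\widehat E^m\}$ the average equals $Z_1$ for all $m$. The proof in [4] tacitly takes the mean absolute errors of the estimators to be equal. As Theorem 1 shows, the conclusion drawn from the lemma is unaffected.

### Computing the Estimates

The appendix of [4] gives a polynomial algorithm for *tree-like* conjunctions. These are the conjunctions that can be emptied by repeatedly deleting (i) an atom with at most one remaining variable, or (ii) a variable lying in at most one remaining atom. A permitted deletion stays permitted after other deletions, so a suitable order can be found greedily. For completeness, we derive tractability by standard variable elimination [1, 8]. Second moments over joins are computed in a similar way in [6].

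**Proposition 1.** *If $\varphi$ is a tree-like conjunction of atoms and $\mathcal S(\varphi,e)$ is non-empty, then $\boldsymbol\mu(\varphi,e)$ and $\boldsymbol\Sigma(\varphi,e)$ can be computed in a number of operations polynomial in the sizes of $\varphi$ and $e$.*

*Proof.* It suffices to sum each monomial $\prod_jx_j^{p_j}$ of degree at most two over $\mathcal S(\varphi,e)$. Let $D$ be the set of terms occurring in $H$. Such a sum has the form

$$c\sum_\vartheta\ \prod_{\text{atoms }\alpha}t_\alpha(\vartheta)\prod_{\text{variables }v}w_v(v\vartheta), \tag{6}$$

where $\vartheta$ ranges over all maps from the variables to $D$. Here $c=1$, and $t_\alpha$ is the indicator of $\alpha\vartheta\in H$, stored as a table over the variables of $\alpha$ with at most $|H|$ non-zero rows. We set $w_v(u)=0$ if an r-substitution cannot send $v$ to $u$. Otherwise $w_{R_j}(\mathsf r_l)=\theta_l^{p_j}$ (with $0^0=1$), and all remaining weights are $1$.

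Now follow the deletions. In case (i), multiply $t_\alpha$ into the weight of its variable, or into $c$ if it has none. In case (ii), multiply $w_v$ into the only table containing $v$ and sum $v$ out of that table. If no table contains $v$, multiply $c$ by $\sum_{u\in D}w_v(u)$ instead; this also removes any variables left after the last atom.

By distributivity each step preserves (6), so the final $c$ is the required sum. There is one step per atom or variable, and no table ever gains rows. □
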